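\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assumption}{Assumption}
\newcommand{\E}{{\bf E}}
\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\m}{\mathfrak m}
\newcommand{\cV}{{\cal V}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cF}{{\cal F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Eigenvalue fluctuations of 1-dimensional random Schr\"odinger operators for rough test functions:\\ a continuum of critical exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\Tr f(H)$ for the discrete Schr\"odinger operator with potential $X_n/n^{\alpha}$, where $0<\alpha<1/2$ and the $X_n$ are bounded, centered and i.i.d., possibly Bernoulli. The function $f$ is piecewise H\"older with an arbitrary exponent, is smooth near $\{0\}\cup\{|x|\ge2\}$, and is not a polynomial of degree at most five on $[-2,2]$. We determine the order of the variance and show that the fluctuation either converges almost surely or satisfies a CLT. It converges if and only if $f\in H^{1/(4\alpha)}_{\rm loc}$ and $\alpha$ exceeds the exponent $1/2$, $1/4$ or $1/6$ known from polynomial test functions. In particular, every number between $1/6$ and $1/2$ is a critical exponent. Under a growth condition on the variance we also find its exact asymptotics, in terms of two explicit form factors.
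\end{abstract}

\section{Introduction}

One-dimensional Schr\"odinger operators with random decaying potential pass from localization to free motion as the decay becomes faster. The transition is seen in the spectral type \cite{KLS} and in the local eigenvalue statistics \cite{KVV,KN}. Here we are concerned with linear statistics. Let $H_{\alpha,N}$ act on $\ell^2([1,N])$ by
\[
(H_{\alpha,N}u)_n=u_{n+1}+u_{n-1}+V_nu_n,\qquad V_n:=X_n/n^{\alpha},\qquad u_0=u_{N+1}=0,
\]
and put
\[
F_N(f):=\Tr f(H_{\alpha,N})-\E[\Tr f(H_{\alpha,N})].
\]
Breuer, Grinshpon and White \cite{BGW} found that a polynomial $f$, apart from a few degenerate ones, has a critical exponent $\alpha_c\in\{1/2,1/4,1/6\}$ with
\begin{align*}
(1)\quad&(\alpha>\alpha_c)\quad F_N(f)\text{ converges a.s.},\\
(2)\quad&(\alpha\le\alpha_c)\quad F_N(f)\text{ satisfies a CLT, with variance of order }\textstyle\sum_{n\le N}n^{-\alpha/\alpha_c}.
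\end{align*}
Mashiko, Marui, Maruyama and Nakano \cite{MMMN} obtained the same three exponents for analytic $f$, with convergence in probability in the last two cases. They name continuous functions and indicators of intervals as the cases which their path counting does not reach. For the continuum model, indicators were treated by Nakano \cite{N}. For potentials that do not decay, see \cite{PS} (smooth $f$) and \cite{G} (shrinking intervals).

These works leave three questions about a general $f$: (1) when does $F_N(f)$ converge, (2) is a CLT the only alternative, and (3) what is the variance? We answer them in the localized regime $0<\alpha<1/2$ under the following condition. Write
\[
f(2\cos k)=\hat f_0+2\sum_{j\ge1}\hat f_j\cos jk .
\]

\begin{assumption}
(1) The $X_n$ are i.i.d., $\E[X_n]=0$, $\eta^2:=\E[X_n^2]>0$ and $|X_n|\le C_X$.\\
(2) $f:\R\to\R$ is $C^\infty$ in a neighborhood of $\{0\}\cup\{|x|\ge2\}$. On $[-2,2]$ it is the sum of a H\"older function, of any positive exponent, and a step function with finitely many jumps.\\
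(3) $f|_{[-2,2]}$ is not a polynomial of degree at most $5$. If $X_n^2$ is constant, then $\hat f_2=0$.
\end{assumption}

The excluded polynomials are discussed in \cite{BGW}. The last condition is only a normalization, since $F_N(x^2)=0$ when $X_n^2$ is constant. We do not treat $\alpha\ge1/2$, singularities of $f$ at $0,\pm2$, or functions that are merely continuous.

\subsection{Critical exponents}

Let $\ell(f):=\pi^{-1}\int_0^\pi f'(2\cos k)\,dk$, with $f'$ taken in the sense of distributions. We distinguish three cases.
\begin{center}
\begin{tabular}{lll}
{\bf Case A:}& $\ell(f)\ne0$, & $\alpha_0:=1/2$;\\
{\bf Case B:}& $\ell(f)=0$ and $\hat f_j\ne0$ for some even $j\ge2$, & $\alpha_0:=1/4$;\\
{\bf Case C:}& $\ell(f)=0$ and $\hat f_j=0$ for all even $j\ge2$, & $\alpha_0:=1/6$.
\end{tabular}
\end{center}
Set
\begin{gather*}
\Sigma_n(f):=\sum_{j\ge2\ {\rm even}}\min\Big(1,\frac j{n^{2\alpha}}\Big)^2\hat f_j^{\,2}
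+\sum_{j\ {\rm odd}}\min\Big(1,\frac j{n^{2\alpha}}\Big)^3\hat f_j^{\,2},\\
\Sigma_n^*:=\ell(f)^2n^{-2\alpha}+\Sigma_n(f),\qquad
\cV_N:=1+\sum_{n\le N}\Sigma_n^* .
\end{gather*}

\begin{theorem}
Let $0<\alpha<1/2$ and suppose the Assumption holds. Then $\Var F_N(f)\asymp\cV_N$ for large $N$, with constants depending on $f$, $\alpha$ and the law of $X_1$. Moreover:\\
(1) If $\alpha>\alpha_0$ and $\sum_jj^{1/(2\alpha)}\hat f_j^{\,2}<\infty$, then $F_N(f)$ converges a.s.\ and in $L^2$.\\
(2) Otherwise $\Var F_N(f)\to\infty$ and
\[
\frac{F_N(f)}{\sqrt{\Var F_N(f)}}\stackrel{d}{\to}N(0,1).
\]
\end{theorem}

The sum in (1) is finite exactly when $f\in H^{1/(4\alpha)}_{\rm loc}(\R)$. Thus, within $0<\alpha<1/2$, the transition occurs at
\[
\alpha_c(f)=\max\Big(\alpha_0,\frac1{4s(f)}\Big),\qquad s(f):=\sup\{s: f\in H^s_{\rm loc}\}.
\]
For analytic $f$ and $\alpha<1/2$, part (1) gives the a.s.\ convergence expected in \cite{MMMN}.

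\medskip\noindent{\bf Examples.} Suppose $\ell(f)=0$ and $\sum_{j\ge J}\hat f_j^{\,2}\asymp J^{-2s}$, where $0<s<1$ in Case B and $0<s<3/2$ in Case C. Then
\begin{equation}\label{ex}
\Var F_N(f)\asymp\sum_{n\le N}n^{-4\alpha s}.
\end{equation}
This applies to $f(x)=|x-1|^b-|x+1|^b-cx$, with $0<b<1$ and $c$ chosen so that $\ell(f)=0$. Its critical exponent is $1/(4b+2)$, which runs through the whole interval $(1/6,1/2)$. For $s<1/2$ the variance \eqref{ex} grows faster than that of any analytic function. The indicator of an interval with endpoints in $(-2,2)\setminus\{0\}$ satisfies a CLT with variance of order $N^{1-2\alpha}$.

\subsection{Asymptotics of the variance}

Define the form factors
\[
\cK_\pm(\tau):=\frac{\tau^2}{(1+\tau)^2}\pm
\frac{\tau^2}{\big(\cosh\sqrt{24}\,\tau+\frac5{\sqrt{24}}\sinh\sqrt{24}\,\tau\big)^2},\qquad\tau\ge0 .
\]
Both tend to the Poisson value $1$ as $\tau\to\infty$, and
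\begin{equation}\label{Ksize}
\cK_+(\tau)\asymp\min(1,\tau)^2,\qquad\cK_-(\tau)\asymp\min(1,\tau)^3 .
\end{equation}
Fix a finite union $\Omega\subset(0,\pi)\setminus\{\pi/2\}$ of closed intervals, symmetric under $k\mapsto\pi-k$, whose interior contains all $k\in(0,\pi)$ at which $f(2\cos k)$ is not smooth. With the sign $+$ for even $j$ and $-$ for odd $j$, let
\[
Q_n(f):=\frac1\pi\int_\Omega\Big(2\sum_{j\ge1}\sqrt{\cK_\pm(j\gamma_n(k))}\,\hat f_j\cos jk\Big)^2dk,
\qquad\gamma_n(k):=\frac{\eta^2n^{-2\alpha}}{8\sin^2k}.
\]
Here $\gamma_n$ is the weak-disorder Lyapunov exponent at the site $n$.

\begin{theorem}
Let $0<\alpha<1/2$ and suppose the Assumption holds. In Cases B and C, suppose also that $\sum_{n\le N}n^{\epsilon-\alpha/\alpha_0}=o(\cV_N)$ for some $\epsilon>0$. Then
\[
\Var F_N(f)=(1+o(1))\sum_{n\le N}\Big(\eta^2\ell(f)^2n^{-2\alpha}+Q_n(f)\Big).
\]
\end{theorem}

Whenever the variance diverges, the extra hypothesis holds if $\alpha>\alpha_0$, and also in the examples \eqref{ex}. The law of $X_1$ enters the formula only through $\eta$.

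The proofs use the Pr\"ufer variables of \cite{KLS}. Their powers satisfy a hierarchy of moment equations which is familiar from waves in randomly layered media. There the function $(1+\tau)^{-2}$ arises, in a diffusion limit, as the power of a reflected pulse \cite{WSZP,FGPS}. Level correlations on the same scale were studied at a physical level of rigor in \cite{GDP}. A diffusion limit is not enough for us. A rough $f$ requires small \emph{relative} errors at frequencies $j$ as large as an arbitrary power of $n$, far beyond the inverse level spacing. We obtain them by comparing the true dynamics with a pseudodifferential supersolution of the hierarchy. Quantized Lyapunov functions were used for a different purpose, the mixing of random diffeomorphisms, in \cite{BFP}.

Section 2 contains this comparison and the resulting estimates for a single site. In Section 3 we prove Theorem 1 by a martingale decomposition, and in Section 4 we prove Theorem 2.

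\section{Preliminaries}

For a large site $n$ put
\[
\lambda:=\eta n^{-\alpha},\qquad L=L_n:=\lceil\lambda^{-2}\log^2n\rceil .
\]
Since $\alpha<1/2$, there is $c_0\in(0,1]$ such that, for $|j-n|=O(L)$,
\begin{equation}\label{slow}
\E V_j^2=\lambda^2(1+O(\lambda^{c_0})),\qquad\E V_j^2-\E V_{j+1}^2=O(\lambda^4).
\end{equation}
We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\langle t\rangle=1+|t|$. A quantity is \emph{tame} if it is $O(\lambda^{-C})$ for some fixed $C$. It is \emph{negligible} if it is $O(\lambda^M)$ for all $M$, in every $L^q$, $q<\infty$, if it is random. We write $A\prec B$ if for all $\epsilon,M>0$ we have $A\le\lambda^{-\epsilon}B+\lambda^M$ for large $n$. The letter $K$ denotes a constant multiple of $\lambda^{-\epsilon_0}$, where $0<\epsilon_0\le1/100$. A \emph{bulk function} is a real function supported in the image under $2\cos$ of a compact subset of the interior of $\Omega$, the subset being independent of $n$.

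\subsection{Pr\"ufer variables}

Let $d_j:=\det(2\cos k-H_{\alpha,j-1})$, with $d_0=0$, $d_1=1$. Define $\zeta_j$ by $d_j=2\re\zeta_j$, $d_{j-1}=2\re(e^{ik}\zeta_j)$, and set $r_j:=\bar\zeta_j/\zeta_j$. With $g:=1/(2\sin k)$ and $v_j:=igV_j$, the three-term recursion becomes $\zeta_{j+1}=e^{-ik}\zeta_j(1-v_j(1+r_j))$. Hence
\[
r_1=-e^{2ik},\qquad r_{j+1}=\Phi_{v_j}(r_j),\qquad
\Phi_v(r):=e^{2ik}\,\frac{r+v(1+r)}{1-v(1+r)} .
\]
The map $\Phi_v$ is the time-$v$ flow of $(1+r)^2\partial_r$ followed by a rotation. For imaginary $v$ it is an automorphism of the unit disc.

To treat the energies $\pm2\cos k$ together we add a sign $\sigma=\pm1$ and from now on put $v_j:=i\sigma gV_j$. Then $r_j(-,k)=\overline{r_j(+,\pi-k)}$. Let $\mu$ be the uniform probability measure on $\{\pm1\}\times\R/\pi\Z$. To a bulk function $u$ we associate $\varphi(\sigma,k):=u(2\sigma\cos k)$, and $\varphi'$ denotes $\partial_k\varphi$.

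\begin{lemma}\label{trace}
For a smooth bulk function $u$,
\begin{gather*}
\Tr u(H_{\alpha,N})=(N+1)\hat u_0+\sum_{j\le N}\xi_j(u)+\beta_N(u),\\
\xi_j(u):=-i\int\varphi'\log(1-v_j(1+r_j))\,d\mu,\qquad
\beta_N(u):=-i\int\varphi'\log(1+r_{N+1})\,d\mu .
\end{gather*}
For piecewise H\"older $u$, define $\xi_j$ by integration by parts and $\beta_N$ by the first identity. Then $|\xi_j(u)|\le Cj\|u\|_{L^\infty}$ and $|\beta_N(u)|\le C\min(N^2\sup|u|,\|u\|_{BV})$.
\end{lemma}

\begin{proof}
For $\sigma=+$ let $\theta_1=k$ and $\theta_{j+1}=\theta_j+k-\Arg(1-v_j(1+r_j))$. Then $r_j=-e^{2i\theta_j}$ and $d_j=2|\zeta_j|\sin\theta_j$. By Sturm's theorem, the number ${\cal N}(k)$ of eigenvalues above $2\cos k$ equals $\lfloor\theta_{N+1}/\pi\rfloor$ except at finitely many $k$. Thus
\[
\pi{\cal N}=\theta_{N+1}-\pi/2-\Arg(1+r_{N+1}).
\]
Insert this in $\Tr u=-\int_0^\pi\varphi'(+,k){\cal N}(k)dk$, and use the sheet $\sigma=-$ to express the complex conjugates. This gives the identity. The tangent of $\Arg(1-v_j(1+r_j))$ is rational in $e^{ik}$ of degree $O(j)$, so this argument has total variation $O(j)$. The bounds follow from this and from $|{\cal N}-\theta_{N+1}/\pi|\le1$.
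\end{proof}

Only $k\in\Omega$ will matter, so we modify $g$ outside $\Omega$ to a smooth positive function on $\R/\pi\Z$. The functions $(1-e^{2ik})^{-1}$ and $(1-e^{4ik})^{-1}$ are also extended smoothly from $\Omega$. This is where we use that $f$ is smooth near $0$ and $\pm2$. Let
\[
\Phi^m:=\Phi_{v_{n-1}}\circ\dots\circ\Phi_{v_{n-m}},\qquad
Y(\phi)=Y_n(\phi):=\int\phi(\sigma,k,\Phi^L(0))\,d\mu .
\]
Here and below $\phi(\sigma,k,r)$ is smooth and supported in $\Omega$ as a function of $k$, is analytic in $r$ near the closed disc, and vanishes at $r=0$.

\begin{lemma}\label{forget}
(1) For $k\in\Omega$, $|z|=1$ and $m\le L$, we have $\E|\Phi^m(z)-\Phi^m(0)|\le Ce^{-c\lambda^2m}$. In particular $r_n-\Phi^L(0)$ is negligible.\\
(2) Let $u$ be a fixed piecewise H\"older bulk function. For all $q,M$ there is $C$ such that mollifying $\varphi$ on a scale at most $n^{-C}$ changes $\xi_n(u)$ by $O(n^{-M})$ in $L^q$.\\
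(3) Let $u$ be a smooth bulk function with $\|u'\|_{L^\infty}$ tame. For each $M$ there is $C$ such that, with $\varrho=1-n^{-C}$,
\[
\beta_{n-1}(u)=-iY_n(\varphi'\log(1+\varrho r))+O(n^{-M})\quad\text{in every }L^q .
\]
\end{lemma}

\begin{proof}
(1) An automorphism of the disc satisfies $|\Phi(z)-\Phi(0)|=|\Phi'(z)\Phi'(0)|^{1/2}\le|\Phi'(z)|^{1/2}$. For $|r|=1$,
\[
\E|\Phi_v'(r)|^{1/2}=\E|1-v(1+r)|^{-1}=1-\tfrac14\lambda^2g^2+\lambda^2\re(a_1r+a_2r^2)+o(\lambda^2)
\]
with bounded $a_1,a_2$. Put $\chi(r):=1+\lambda^2\re\sum_{j=1,2}a_jr^j/(1-e^{2ijk})$. Then
$\E[|\Phi_v'(r)|^{1/2}\chi(\Phi_v(r))]\le(1-c\lambda^2)\chi(r)$, and we iterate.

(2) For the H\"older part use Lemma \ref{trace}. For the part of bounded variation it is enough to show that, for any $M'$, we have $\E|r_n(k)-r_n(k')|\le n^{-M'}$ when $|k-k'|\le n^{-C}$. Since $\E|\Phi_v'(r)|\le1+C\lambda^2$ on the closed disc, $\E|\partial_k\Phi^m(0)|\le Cme^{C\lambda^2m}$. Combine this with (1), taking for $m$ a large multiple of $\lambda^{-2}\log n$.

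(3) If $|1+r_n|<\delta$ with $\delta$ small, then $|d_{n-1}/d_n|\ge c/\delta$. Up to sign, this ratio is the Stieltjes transform of a discrete probability measure. By Boole's identity such $k\in\Omega$ form a set of measure $O(\delta)$. So replacing $\Arg(1+r_n)$ by $\Arg(1+\varrho r_n)$ costs $O(\|u'\|_{L^\infty}\sqrt{1-\varrho})$. Now apply (1).
\end{proof}

\subsection{The backward dynamics}

Write $\phi=\sum_{p\ge1}\phi_pr^p$ and $\phi_p=\sum_{t\in\Z}\hat\phi(\sigma,t,p)e^{-2itk}$. For a weight $\m(t,p)>0$ let
\[
\|\phi\|_\m^2:=\frac12\sum_{\sigma,t,p}\m(t,p)\,p\,|\hat\phi(\sigma,t,p)|^2 .
\]
The weight $1$ defines a Hilbert space ${\cal H}$. In the variable $r$ this is the Dirichlet space, on which automorphisms of the disc act unitarily modulo constants. In the orthonormal basis $e_p=r^p/\sqrt p$, the vector field $(1+r)^2\partial_r$ acts as the symmetric matrix
\[
{\cal X}e_p=\sqrt{p(p-1)}\,e_{p-1}+2p\,e_p+\sqrt{p(p+1)}\,e_{p+1}.
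\]
Let $G:=\sigma g{\cal X}$, $R:=e^{2ikp}$ and $W_m:=V_{n-m}$. The functions $\phi^m:=\phi\circ\Phi^m-\phi(\Phi^m(0))$ satisfy
\[
\phi^0=\phi,\qquad\phi^m=U_m\phi^{m-1},\qquad U_m:=e^{iW_mG}R .
\]
The $U_m$ are independent unitary operators, and they commute with functions of $(\sigma,k)$.

Fix $\nu\in(1,2)$. We use the weights
\[
\rho:=p+\lambda^2|t|,\qquad w:=p\rho^{-\nu-1},\qquad\omega:=(p+|t|)^{-6},
\]
which satisfy $\omega\le w\le\rho^{-\nu}$. For an operator, $A=O(\m)$ means $|\langle\phi,A\psi\rangle|\le C\|\phi\|_\m\|\psi\|_\m$. All operator relations are understood as forms on functions supported in $\Omega$.

A symbol $e(k,t)$ is a matrix in $(\sigma,p)$ with finitely many nonzero diagonals in $p$. It defines an operator by $\Op(e)(xe^{-2itk}):=e(k,t)x\,e^{-2itk}$. Let $\Delta_t,\Delta_p$ be forward differences. We write $e\in\cC(\m)$ if for all $l,a,b,M$
\begin{equation}\label{class}
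|\partial_k^l\Delta_t^a\Delta_p^b\,e^{\sigma'\sigma}_{p+j,p}(k,t)|
\le C\big(\m\,\lambda^{2a}p^{-a-b}+(p+|t|)^{-M}\big),
\end{equation}
where for $\sigma'\ne\sigma$ the first term carries an additional factor $p^{-M}$. The second term allows for jumps near $t=0$.

\begin{lemma}\label{calc}
Let $\m$ be a product of powers of $\lambda$, $p$ and $\rho$, and let $e\in\cC(\m)$.\\
(1) $\Op(e)=O(\m+\omega)$. This needs \eqref{class} only for $a=b=0$.\\
(2) $[G,\Op(e)]=\Op([G,e]+e')$ with $[G,e]\in\cC(\m)$ and $e'\in\cC(\lambda^2\m)$.\\
(3) The symbol of $R^*\Op(e)R$ is $e^{-2ijk}e_{p+j,p}(k,t-p)$. Replacing $t-p$ by $t$ changes the operator by $O(\lambda^2\m+\omega)$.\\
(4) $R$ is bounded in $\|\cdot\|_\m$ and $\|\cdot\|_\omega$, and $e^{ixG}$ is bounded in $\|\cdot\|_\m$ for $|x|\le1$.\\
(5) If a scalar symbol $b$ satisfies $b\ge c\m$, $|\partial_k^lb|\le C_l\m$ and $|\partial_k^l\Delta_tb|\le C_l\lambda^2\m$, then $\re\Op(b)\ge c\m/4$ for small $\lambda$.
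\end{lemma}

\begin{proof}
Under $t\mapsto t+t'$ and a bounded shift of $p$, the weights change by at most a power of $2\langle t'\rangle$. For $|t'|\le p$ they change by a bounded factor. Expanding $e$ in a Fourier series in $k$ gives (1). Part (3) and the claim on $R$ follow because $R$ shifts $t$ to $t-p$.

If $g=\sum\hat g_{t'}e^{-2it'k}$, then (2) holds with
\begin{equation}\label{rem}
e'=-\sum_{t'}\hat g_{t'}e^{-2it'k}\big(e(k,t+t')-e(k,t)\big)\sigma{\cal X}.
\end{equation}
The difference gains $\lambda^2/p$ and ${\cal X}$ costs $p$. In the entries of $[G,e]$ with $\sigma'=\sigma$, each term contains a difference in $p$ of either ${\cal X}$ or $e$, which cancels the factor $p$. The other entries decay rapidly in $p$.

The same computation gives $[G,\m]=O(\m)$, and Gronwall's inequality completes (4). For (5), let $b_1=(b-c\m/2)^{1/2}$. Comparison of matrix elements gives $\Op(b_1^2)=\Op(b_1)^*\Op(b_1)+O(\lambda^2\m)$.
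\end{proof}

Call a symbol $a=a_p^{\sigma'\sigma}(k,t)$, diagonal in $p$, \emph{admissible} if it satisfies \eqref{class} with first term $\lambda^{2a}\rho^{-\nu-a-b}$, multiplied by $\rho^{-M}$ when $\sigma'\ne\sigma$. Put
\[
({\cal D}a)_p:=\sigma\sigma'\big(p(p-1)a_{p-1}+4p^2a_p+p(p+1)a_{p+1}\big)-6p^2a_p .
\]

\begin{lemma}\label{step}
For admissible $a$ there is $c\in\cC(w)$ such that $A:=\Op(a+\lambda^2c)$ satisfies
\[
\E[U_m^*AU_m]-A=\Op\big(a(k,t-p)-a(k,t)+\lambda^2g^2{\cal D}a\big)+O(\lambda^{2+c_0}w+\lambda^2\omega).
\]
The symbol $c$ has zero diagonal in $p$, and it vanishes at every $t$ at which $a$ vanishes identically.
\end{lemma}

\begin{proof}
Since $a$ is diagonal, the entries of $[G,a]$ with $\sigma'=\sigma$ involve only differences of $a$. So $[G,a]\in\cC(w)$, and the remainder \eqref{rem} lies in $\cC(\lambda^2w)$. By Lemma \ref{calc}(2), all higher commutators with $G$ have symbols in $\cC(w)$. Taylor's formula with integral remainder, Lemma \ref{calc}(4) and \eqref{slow} give
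\[
\E[e^{-iW_mG}\Op(a)e^{iW_mG}]=\Op(a+\lambda^2d)+O(\lambda^{2+c_0}w+\lambda^2\omega),
\]
where $d:=-\frac12[G,[G,a]]\in\cC(w)$. This symbol has diagonals $d_j$, $|j|\le2$, and $d_0=g^2{\cal D}a$. Let $c$ have diagonals $c_j:=d_j/(e^{2ijk}-1)$ for $j=\pm1,\pm2$. Conjugation by $e^{iW_mG}$ changes $\lambda^2\Op(c)$ by $O(\lambda^3w)$. Finally conjugate by $R$, using Lemma \ref{calc}(3) and $e^{-2ijk}(d_j+c_j)=c_j$ on $\Omega$.
\end{proof}

The next lemma provides the supersolution.

\begin{lemma}\label{super}
There are symmetric operators $B_0,B$, both comparable to $\rho^{-\nu}$, such that
\[
\E[U_m^*B_0U_m]\ge(1-C\lambda^2)B_0,\qquad\E[U_m^*BU_m]\le B-c(\omega+\lambda^2w).
\]
Consequently
\begin{equation}\label{pot}
\E\Big[\sum_{j=m}^L\|\phi^j\|^2_{\omega+\lambda^2w}\,\Big|\,W_1,\dots,W_m\Big]\le C\|\phi^m\|^2_{\rho^{-\nu}},
\qquad\E\|\phi^m\|^2_{\rho^{-\nu}}\le C\|\phi\|^2_{\rho^{-\nu}} .
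\end{equation}
\end{lemma}

\begin{proof}
For $\sigma'=\sigma$, the operator ${\cal L}:={\cal D}-p\partial_\tau$ is a Markov generator on pairs $(\tau,p)\in\R\times{\bf N}$. We first construct $b(\tau,p)\asymp(p+|\tau|)^{-\nu}$ with
\begin{equation}\label{Lb}
{\cal L}b\le-cp(p+|\tau|)^{-\nu-1}.
\end{equation}
On the half plane $p\ge0$ with the origin removed, let ${\cal L}_0:=p\partial_p^2+2\partial_p-\partial_\tau$. Choose $\kappa\in(\nu/2,1)$ and put $b^1:=\tau^{-\nu}e^{-\kappa p/\tau}1_{\tau>0}$. Let $b^2$ be positive, smooth, homogeneous of degree $-\nu$, and equal to $(p-\tau)^{-\nu}$ for $\tau\le0$. Then
\begin{align*}
{\cal L}_0b^1&=-\big(\kappa(1-\kappa)p\tau^{-2}+(2\kappa-\nu)\tau^{-1}\big)b^1<0&&(\tau>0),\\
{\cal L}_0b^2&=\nu(p-\tau)^{-\nu-1}\big((\nu+1)p/(p-\tau)-3\big)<0&&(\tau\le0).
\end{align*}
By homogeneity and compactness, $b^0:=b^1+\epsilon b^2$ satisfies ${\cal L}_0b^0\le-c(p+|\tau|)^{-\nu-1}$ for small $\epsilon$. Taylor's formula gives ${\cal L}b^0=p{\cal L}_0b^0+O(p(p+|\tau|)^{-\nu-3})$ at infinity. Hence $b^0$ satisfies \eqref{Lb} outside a bounded set.

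Choose $\delta>0$ with $b^0>2\delta$ on that set. Let $\Lambda$ be smooth, concave and nondecreasing, equal to the identity on $[0,\delta]$ and constant on $[2\delta,\infty)$. Then ${\cal L}\Lambda(b^0)\le\Lambda'(b^0){\cal L}b^0$. The right side is nonpositive everywhere and satisfies \eqref{Lb} where $b^0\le\delta$. Let $b^3$ be smooth, compactly supported, and equal to $\tau$ on a large neighborhood of $\{b^0\ge\delta\}$, so that ${\cal L}b^3=-p$ on $\{b^0\ge\delta\}$. Then $b:=\Lambda(b^0)+\epsilon'b^3$ satisfies \eqref{Lb} for small $\epsilon'$.

Apply Lemma \ref{step} to the admissible symbol $b(\lambda^2g^2t,p)\delta_{\sigma'\sigma}$, and let $B_0:=\re A$. By Lemma \ref{calc}(1),(5), we have $B_0\asymp\rho^{-\nu}$ and
\[
-C\lambda^2w\le\E[U_m^*B_0U_m]-B_0\le-c\lambda^2w+C\lambda^2\omega .
\]
Let $B_1:=\rho^{-4}\arctan t$. Without using any cancellation, $[G,[G,B_1]]=O(p^2\rho^{-4})=O(w)$. Since $\arctan t-\arctan(t-p)\ge c\langle t\rangle^{-2}$, it follows that $\E[U_m^*B_1U_m]-B_1\le-c\omega+C\lambda^2w$. Take $B:=B_0+\epsilon''B_1$ with $\epsilon''$ small. Summing over the steps gives \eqref{pot}.
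\end{proof}

For $P\ge1$ we have $\rho^{-\nu}\le P^{2-\nu}\rho^{-2}1_{\rho\le P}+P^{-1}$. Take for $P$ a large power of $\lambda^{-1}$, and then take $\nu$ close to $2$. This shows that \emph{if $\|\phi\|_{\cal H}$ is tame, then in proving a bound with $\prec$ we may replace $\rho^{-\nu}$ by $\rho^{-2}1_{\rho\le P}$, with $P$ tame.}

\subsection{Estimates for a single site}

Lemmas \ref{mart} and \ref{mom} hold, with the same proofs, when $Y$ is defined with fewer than $L$ steps. Let
\[
s(\phi):=\int\sigma e^{2ik}\phi_1\,d\mu,\qquad
Y^0(\phi):=i\sum_{m=1}^LW_m\,s(g\phi^{m-1}),\qquad
{\cal A}:=\sum_{m=0}^L\|\phi^m\|_\omega^2 .
\]

\begin{lemma}\label{mart}
For $q\ge2$ we have $\|Y(\phi)\|_q\le C_q\lambda\|{\cal A}^{1/2}\|_q$. If $\|\phi\|_{\cal H}$ is tame, then
\[
\|Y(\phi)\|_2\prec\lambda\|\phi\|_{\rho^{-2}},\qquad\|Y(\phi)-Y^0(\phi)\|_2\prec\lambda^2\|\phi\|_{\rho^{-2}} .
\]
\end{lemma}

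\begin{proof}
By telescoping, $Y(\phi)=\sum_m\int\phi^{m-1}(e^{2ik}v/(1-v))\,d\mu$, where $v=i\sigma gW_m$. Integration of $\phi_p$ against a smooth $\chi$ is bounded by $Cp^3\|\chi\|_{C^4}\|\phi\|_\omega$. So the $m$-th term equals
\[
iW_ms(g\phi^{m-1})+W_m^2s_2(\phi^{m-1})+O(\lambda^3\|\phi^{m-1}\|_\omega),
\]
where $s_2(\phi):=-\int g^2(e^{2ik}\phi_1+e^{4ik}\phi_2)d\mu$. Dividing the two coefficients by $1-e^{2ik}$ and $1-e^{4ik}$, we write $s_2(\phi)=s_3(\phi)-s_3(R\phi)$. Cauchy's estimate on $|r|=1/4$ gives $s_3(R\phi^{m-1})=s_3(\phi^m)+O(\lambda\|\phi^{m-1}\|_\omega)$.

Now split $W_m^2$ into its mean and a centered variable. Sum the first part by parts, using \eqref{slow}, and apply Burkholder's inequality to the second. This yields
\[
\|Y-Y^0\|_q\le C(\lambda^2+\lambda^3\sqrt L)\|{\cal A}^{1/2}\|_q .
\]
Burkholder's inequality also gives $\|Y^0\|_q\le C\lambda\|{\cal A}^{1/2}\|_q$. For $q=2$ apply \eqref{pot}.
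\end{proof}

We will use the expansion
\begin{equation}\label{log}
\log\frac{1-v(1+r)}{1-v}=-\sum_{p\ge1}\Big(\frac v{1-v}\Big)^p\frac{r^p}p .
\end{equation}

\begin{lemma}\label{mom}
Let $\varphi=\varphi_1+\varphi_2$, where $\varphi_1,\varphi_2$ are smooth functions of $(\sigma,k)$ supported in $\Omega$, with tame $C^1$ norms. Set
\[
{\cal Y}:=\lambda\|\varphi_1'\|_{L^2}+\lambda^{-1}\|\varphi_2\|_{L^2}+\|\varphi_2\|_{L^\infty}.
\]
Let $\psi=r^p/p$, or $\psi=\log(1+\varrho r)$ with $(1-\varrho)^{-1}$ tame. For each $q$, uniformly in $p$ and in smooth $\chi$ with $\|\chi\|_{C^1}\le1$,
\[
{\rm(a)}\ \ \|Y(\chi\varphi'\psi)\|_q\prec{\cal Y},\qquad
{\rm(b)}\ \ \Big\|\sum_j\int\varphi'\log\frac{1-v_j(1+\tilde r_j)}{1-v_j}\,d\mu\Big\|_q\prec{\cal Y}.
\]
In (b), $j$ runs over sites within $O(L)$ of $n$, and $\tilde r_j$ is the image of $0$ under at most $L$ steps immediately preceding $j$.
\end{lemma}

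\begin{proof}
For a given $q\ge2$, (a) implies (b). Indeed, the terms of \eqref{log} linear in $v_j$ form a martingale of norm $\prec\lambda\sqrt L\,{\cal Y}$, and the others sum to $\prec\lambda^2L{\cal Y}$.

Let $Z_m:=\lambda^2\|\phi^m\|^2_{\rho^{-\nu}}$. Garsia's inequality \cite{Ga} says that if the conditional expectations of the tails of an adapted nonnegative series are bounded by an adapted sequence $Z_m$, then the sum has $L^q$ norm at most $q\|\max Z_m\|_q$. By \eqref{pot} it applies to $\lambda^2{\cal A}/C$. Moreover $(1-C\lambda^2)^{-m}\langle\phi^m,B_0\phi^m\rangle$ is a submartingale. Applying Doob's inequality on $O(\log^2n)$ intervals of length $\lambda^{-2}$, we obtain from Lemma \ref{mart}
\begin{equation}\label{YZ}
\|Y(\phi)\|_{2q}^2\prec\max_m\|Z_m\|_q,\qquad q\ge2 .
\end{equation}
Since $Z_m\le\lambda^2\|\phi\|_{\cal H}^2$ and $\|\psi\|_{\cal H}\prec1$, this gives $\|Y(h\psi)\|_q\prec\lambda\|h\|_{L^2}$ for all $h(\sigma,k)$ and all $q$. As $\chi\varphi_2'=(\chi\varphi_2)'-\chi'\varphi_2$, it remains to prove
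\begin{equation}\label{ind}
\|Y(y'\psi)\|_q\prec\lambda^{-1}\|y\|_{L^2}+\|y\|_{L^\infty}
\end{equation}
for real $y(\sigma,k)$ with tame $C^1$ norm. For $q=2$ this is Lemma \ref{mart}. We assume it for $q$ and prove it for $2q$.

Write $\Phi^m(e^{i\theta})=e^{i\Theta}$ and $\Psi:=\im\psi(e^{i\Theta})$, both functions of $(\sigma,k,\theta)$. For $\phi=y'\psi$, the coefficient $\phi^m_p$ is $2i$ times the $p$-th Fourier coefficient in $\theta$ of
\[
y'\Psi=\partial_k(y\Psi)-y\,\partial_k\Psi .
\]
We estimate $Z_m$ with the weight $\rho^{-2}1_{\rho\le P}$. The first term contributes $\prec\lambda^{-2}\|y\|_{L^2}^2$, by conformal invariance of the Dirichlet norm. For the second, divide each sheet into equal intervals $J$ of length about $\lambda^2$. The decay of the Fej\'er kernel gives
\[
\sum_{|t|\le T}|\hat\Gamma(t)|^2\le CT\sum_J\Big(\int_J|\Gamma|\,dk\Big)^2\qquad(T\ge\lambda^{-2}).
\]
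We apply this for fixed $\theta$ on each of the $O(\log n)$ dyadic shells of $\rho$, together with $p\rho^{-2}\le\rho^{-1}$ and Parseval's identity in $\theta$. The second term then contributes
\begin{equation}\label{sieve}
\prec\int d\theta\sum_J\Big(\int_J|y|\,|\partial_k\Psi|\,dk\Big)^2 .
\end{equation}

One step maps $\theta$ to $\theta+2k-2\Arg(1-v(1+e^{i\theta}))$, which is increasing in $\theta$ and in $k$. So $\partial_k\Theta\ge0$. Both choices of $\psi$ satisfy $\partial_\theta\im\psi(e^{i\theta})\le1$, and therefore
\[
|\partial_k\Psi|\le\partial_k\Xi,\qquad\Xi:=2\Theta-\Psi .
\]
For fixed $k$ and $\theta=0$, the difference $\Theta-2mk$ is a martingale with increments $O(\lambda)$, plus $O(\lambda^2L)$. Changing $\theta\in[0,2\pi]$ changes $\Theta$ by at most $2\pi$. By Azuma's inequality, outside an event of negligible probability, $\Xi$ increases by $O(\log^2n)$ on every $J$, for all $\theta$. On the exceptional event $Z_m$ is tame. Off it, the Cauchy--Schwarz inequality bounds \eqref{sieve} by $C\log^2n$ times
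\[
\int\frac{d\theta}{2\pi}\int y^2\partial_k\Xi\,d\mu
=4m\|y\|_{L^2}^2+\im\int(y^2)'\Big(4\sum_j\log(1-v_j(1+\tilde r_j))+\psi(\Phi^m(0))\Big)d\mu .
\]
Here we used the mean value property, and $\tilde r_j$, $n-m\le j<n$, is the orbit of $0$.

The right side is a statistic of the same kind, with $y^2$ in place of $y$. The terms $\log(1-v_j)$ contribute $O(\lambda L\|y\|_{L^2}^2)$. By \eqref{ind} and (b) with exponent $q$, the $L^q$ norm of the right side is
\[
\prec\lambda^{-2}\|y\|_{L^2}^2+\lambda^{-1}\|y^2\|_{L^2}+\|y\|_{L^\infty}^2
\le(\lambda^{-1}\|y\|_{L^2}+\|y\|_{L^\infty})^2 .
\]
With \eqref{YZ} this proves \eqref{ind} for $2q$.
\end{proof}

For a bulk function $u$ put $[u]_l^2:=\sum_{j\ge0}\min(1,\lambda^2\langle j\rangle)^l\hat u_j^{\,2}$. Multiplication by a fixed smooth function is bounded in such norms. Hence $[u]_l$ is equivalent to the same expression formed with the coefficients $\hat\varphi(\sigma,t)$, and for smooth $u$ with tame derivative Lemma \ref{mart} gives
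\begin{equation}\label{Y2}
\|Y(\chi\varphi'r^p/p)\|_2\prec\lambda^{-1}[u]_2\qquad\text{if }\|\chi\|_{C^3}\le1 .
\end{equation}
Expanding $\sqrt{\cK_\pm(j\gamma_n(k))}$, smoothly extended from $\Omega$, in a Fourier series and using \eqref{Ksize}, we also get $Q_n(u)\le C\Sigma_n(u)$ for every bounded $u$, bulk or not.

\begin{lemma}\label{var}
Let $u$ be a smooth bulk function such that $\|u'\|_{L^\infty}$ is tame and $\hat u_j$ is negligible for $j\le4K$. Put $h:=-\sigma g\varphi'=u'(2\sigma\cos k)$. Then, up to negligible errors,\\
(1) $\lambda^2\E[Y(hr)^2]=Q_n(u)+o(\Sigma_n(u))$, and $Q_n(u)\asymp\Sigma_n(u)$;\\
(2) $\lambda^2\big\|\E[Y(hr)\,|\,W_m,\,m\le\sqrt K]\big\|_2^2=o(\Sigma_n(u))$.
\end{lemma}

\begin{proof}
The variable $Y(hr)$ is real by the symmetry between the sheets. We omit negligible errors. By hypothesis
\begin{equation}\label{gain}
\lambda^2[u]_2^2\le CK^{-1}[u]_3^2\le CK^{-1}\Sigma_n(u).
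\end{equation}
So by Lemma \ref{mart} we may replace $Y$ by $Y^0$ in both parts.

For (2), let $m\le\sqrt K$. If $|\im k|\le c/m$, the map $\Phi^m$ sends $|r|\le1/4$ into $|r|\le1/2$. By Cauchy's estimate, $\partial_k^l(\Phi^m)'(0)=O(K^{l/2})$. Since $(hr)^m_1=h\,(\Phi^m)'(0)$ and $h$ has frequencies $|t|\ge K$, the first $\sqrt K$ terms of $Y^0$ are negligible. The others have conditional mean zero.

We prove (1) in three steps.

\emph{Step 1: an exact solution.} For $\varepsilon=\pm1$, let $y_\varepsilon$ solve $y'=\varepsilon(1+4y+y^2)-6y$ with $y(0)=0$. Explicitly,
\[
y_+=\frac\tau{1+\tau},\qquad
y_-=-\frac{\sinh\sqrt{24}\,\tau}{\sqrt{24}\cosh\sqrt{24}\,\tau+5\sinh\sqrt{24}\,\tau},\qquad
\cK_\pm=\tau^2(y_+'\mp y_-').
\]
Multiplying the equation by $y^{p-1}$ and differentiating shows that $a_p=\frac12y_\varepsilon^{p-1}y_\varepsilon'$, with $\varepsilon=\sigma\sigma'$, solves $p\partial_\tau a={\cal D}a$. Consider the symbol $a_p(\lambda^2g^2t)1_{t\ge1}$.

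For $\varepsilon=+$ we have $2a_p=y^{p-1}(1-y)^2$. On such functions $\partial_\tau=(1-y)^2\partial_y$, and $\Delta_p$ multiplies by $y-1$. Hence each of these operations gains a factor $(p+\tau)^{-1}$, starting from the bound $C(p+\tau)^{-2}$. For $\varepsilon=-$, the function and its derivatives decay exponentially in $p+\tau$. As $a_p$ vanishes to order $p-1$ at $0$, the cutoff affects differences of a given order only at boundedly many $(t,p)$. So the symbol is admissible.

For $p\ge3$ the extension of $a_p$ by zero is $C^{1,1}$. Taylor's formula gives
\[
a(k,t-p)-a(k,t)+\lambda^2g^2{\cal D}a=-\tfrac12\sigma\sigma'1_{t=p=1}+O(\lambda^4w+\lambda^2\omega),
\]
and the same holds for the $k$-derivatives. The first term on the right is the symbol of the form $-|s(\phi)|^2$. Let $A$ now denote the real part of the operator in Lemma \ref{step}. Then
\begin{equation}\label{duh}
A=\E[U_m^*AU_m]+s^*s+O(\lambda^{2+c_0}w+\lambda^2\omega).
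\end{equation}

\emph{Step 2: summing the errors.} Let $x:=gh$, and let $\chi$ be a fixed cutoff supported in the interior of $\Omega$ with $\chi x=x$. Decompose $x=\sum_T\chi x_T$, where $x_T$ is the part with $T/2<|t|\le T$. Here $T\ge K$ is dyadic, and the last piece, with $T=T_*\asymp\lambda^{-2}$, contains all higher frequencies. Put $\phi_T:=\chi x_Tr$.

We claim that for $T<T_*$ and $m\ge8T$, the part of $\phi_T^m$ with $t\ge-T$ is negligible. Take complex $k$ near the support of $\chi$, with $\kappa:=\im k\ge0$ small. Then $|\re v|\le C\lambda\kappa$, so each step maps the disc injectively into the disc of radius $e^{-2\kappa}(1+C\lambda\kappa)\le e^{-\kappa}$. It therefore contracts the Dirichlet norm by $e^{-\kappa}$. The $t$-th Fourier coefficient of $\phi_T^m$ is thus the integral of $\chi$ against an analytic function whose Dirichlet norm is at most a tame multiple of $e^{-(m+2t-2T)\kappa}$. Stokes' formula with an almost analytic extension of $\chi$ gives the factor $O((m+2t-2T)^{-M})$ for all $M$, which proves the claim.

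For $T\le T'$, iterate \eqref{duh} on the pair $\phi_T,\phi_{T'}$. If $T<T_*$, stop after $8T$ steps. By the claim, all later $s(\phi_T^m)$ are negligible. So is the final term, since the symbol of $A$ is supported in $t\ge1$. If $T=T_*$, stop after $L$ steps. Then the final term is negligible by Lemma \ref{forget}(1), because $p\rho^{-\nu}\le1$. In both cases \eqref{pot} gives
\[
\Big|\sum_{m<L}\E\big[\overline{s(\phi_T^m)}s(\phi_{T'}^m)\big]-\langle\phi_T,A\phi_{T'}\rangle\Big|
\prec(\lambda^{2+c_0}T+\lambda^2)\|\phi_T\|_{\rho^{-2}}\|\phi_{T'}\|_{\rho^{-2}} .
\]
The prefactor is at most $(\lambda^{c_0}+K^{-1})\lambda^2\sqrt{TT'}$, and there are $O(\log n)$ pieces. The corrector $c$ has no entry from $p=1$ to $p=1$. Therefore
\begin{equation}\label{form}
\lambda^4\Big|\sum_{m<L}\E|s((xr)^m)|^2-\re\langle x,\Op(a_1)x\rangle\Big|\prec(\lambda^{c_0}+K^{-1})[u]_3^2 .
\end{equation}
The error is $o(\Sigma_n(u))$. By \eqref{slow}, $\lambda^4$ times the sum is $(1+o(1))\lambda^2\E|Y^0|^2$.

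\emph{Step 3: the form factors.} Write $\varphi=\varphi_++\sigma\varphi_-$, where $\varphi_\pm(k)$ come from the even and odd parts of $u$. Then $x=-g^2(\sigma\varphi_+'+\varphi_-')$. The vectors $\sigma$ and $1$ are eigenvectors of the $2\times2$ matrix $a_1$. With $\tau=\lambda^2g^2t$, we get in $L^2(dk/\pi)$
\[
\lambda^4\langle x,\Op(a_1)x\rangle=\sum_\pm\lambda^4\big\langle g^2\varphi_\pm',\Op\big(\tfrac12\tau^{-2}\cK_\pm(\tau)1_{t\ge1}\big)g^2\varphi_\pm'\big\rangle .
\]
We may cut all symbols off smoothly to $|t|\ge K/4$. There, derivatives in $k$ preserve the sizes given by \eqref{Ksize}, and each derivative in $t$ gains $1/|t|$, uniformly in $\lambda$. So the usual product and adjoint rules hold with relative error $O(1/K)$, and the operators enlarge supports only by negligible terms. In particular it does not matter whether they are realized on $\R/\pi\Z$ or on $\R/2\pi\Z$, where the frequency is $j=2|t|$.

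The composite operator above has symbol $2\cK_\pm(\tau)1_{t\ge1}$. As $\varphi_\pm$ is real, the two signs of $t$ contribute equally. So the real part of the last display equals
\[
\sum_\pm\frac1\pi\int_\Omega\Big|\Op\big(\sqrt{\cK_\pm(|\tau|)}\big)\varphi_\pm\Big|^2dk+O(K^{-1}\Sigma_n(u)).
\]
Now $|\tau|=j\gamma_n(k)$ on $\Omega$, and the two filtered functions have opposite parity under $k\mapsto\pi-k$. Hence the sum is $Q_n(u)$. The bound $Q_n(u)\ge c\Sigma_n(u)$ follows from \eqref{Ksize} by the square root argument of Lemma \ref{calc}(5).
\end{proof}

Low frequencies are handled by expansion in the potential, as in \cite{BGW,MMMN}. Let $\cF_n$ be generated by $X_1,\dots,X_n$, and let $P_n:=\E[\,\cdot\,|\cF_n]-\E[\,\cdot\,|\cF_{n-1}]$. For $l=1,2,3$ put
\[
c_l(d):=\sum_jj\hat u_j\,[z^j]\frac{z^{l+2d}}{(1-z^2)^l},\qquad
{\cal T}_l:=\frac1l\sum c_l(\max n_i-\min n_i)V_{n_1}\cdots V_{n_l},
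\]
where the last sum is over the $l$-tuples that contain $n$ and have diameter at most $K^2$. Note that
\begin{equation}\label{diff}
c_1(0)=\ell(u),\qquad(-\Delta_d)^lc_l(d)=(l+2d)\hat u_{l+2d}.
\end{equation}

\begin{lemma}\label{smooth}
Suppose $\|u\|_{C^j}\le C_jK^j$ on $[-3-C_X,3+C_X]$ for all $j\ge0$.\\
(1) If $n+2K^2\le N\le2n$, then $P_nF_N(u)=\sum_{l\le3}P_n{\cal T}_l+O(\lambda^4K^{12})$, and $P_n{\cal T}_l=O(\lambda^lK^{12})$.\\
(2) Up to a negligible error, $F_n(u)-F_{n-1}(u)$ depends only on $X_{n-L},\dots,X_n$. For $0\le N-n=O(L)$,
\[
\Big\|F_N(u)-F_n(u)-\ell(u)\sum_{n<j\le N}V_j\Big\|_q\prec\lambda K^{12}.
\]
\end{lemma}

\begin{proof}
By Jackson's theorem we may, with negligible errors, replace $u$ by a polynomial of degree $D=\lfloor K^2\rfloor$ that is bounded on the interval. Then $u(H)_{jj}$ involves only sites within distance $D/2$ of $j$. By Bernstein's inequality, $u$ is bounded within distance $1/D$ of $[-2,2]$ in the complex plane. So $|u(H)_{jj}|\le CD$ for complex potentials bounded by $1/(2D)$. By Cauchy's estimate, the part of degree $l$ in $V$ of an entry near $n$ is at most $CD(CD\lambda)^l$. This gives the bounds in (1).

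Away from the endpoints the Taylor coefficients are those of the operator on $\Z$. Its free resolvent at $z+1/z$ is $G^0_{ij}=z^{|i-j|+1}/(1-z^2)$. Comparing
\[
\log\det(1-VG^0)=-\sum_l\frac{\Tr(VG^0)^l}l\quad\text{and}\quad\log(1-2z\cos k+z^2)=-2\sum_j\frac{z^j\cos jk}j
\]
gives ${\cal T}_l$, since a cycle through at most three sites has length twice its diameter.

For (2), $F_N-F_n$ involves only sites $j\ge n-D$. Its martingale differences are $\ell(u)V_j+O(\lambda^2K^{12})$, except for $O(D)$ sites near $n$ and $N$, where they are $O(\lambda D^3)$. Apply Burkholder's inequality.
\end{proof}

\section{Proof of Theorem 1}

Using a smooth even cutoff, write $f=f_0+f_1$, with $f_0$ smooth and $f_1$ a bulk function. By Lemma \ref{trace},
\[
F_N(f)=\tilde F_N+\beta_N(f_1)-\E\beta_N(f_1),\qquad
\tilde F_N:=F_N(f_0)+\sum_{n\le N}(\xi_n(f_1)-\E\xi_n(f_1)).
\]

\subsection{Reduction to a martingale}

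\begin{lemma}\label{incr}
There is $c>0$ such that, for every $q$, all large $n$ and $0\le N-n=O(L_n)$,
\[
\|\tilde F_N-\tilde F_n\|_q+\|\beta_n(f_1)\|_q\le n^{-c}\cV_n^{1/2}.
\]
\end{lemma}

\begin{proof}
Mollify $f_1$ on the scale $n^{-C}$ by Lemma \ref{forget}(2). In $\beta_n$ we mollify only the H\"older part, and the jumps contribute $O(1)$, both by Lemma \ref{trace}. Split the resulting $\varphi$ into its mollification $\varphi_1$ on the scale $\lambda^2$ and the rest $\varphi_2$. Note that $-i\int\varphi'\log(1-v_j)d\mu=\ell(f_1)V_j+O(\lambda^2)$ is a function of $V_j$ alone. Lemmas \ref{forget}, \ref{mom} and \ref{smooth}(2), the last with $\epsilon_0$ arbitrarily small, show that the left side is
\[
\prec\lambda+|\ell(f)|+\lambda^{-1}[f_1]_2+\delta_n .
\]
Here $\delta_n=1$ if $f$ has a jump, and $\delta_n$ is a positive power of $\lambda$ otherwise.

If $\ell(f)\ne0$, then $\cV_n\ge cn^{1-2\alpha}$. The same holds if $f$ jumps at $2\cos k_0$, because then $\sum_{j\ge J}\hat f_j^{\,2}\ge c/J$. To see this, test against $\vartheta(J(k-k_0))$, where $\vartheta$ is an odd Schwartz function with $\int_0^\infty\vartheta\ne0$ whose Fourier transform vanishes on $[-1,1]$.

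It remains to bound $\lambda^{-1}[f_1]_2$. We have $[f_1]_2\le[f]_2+C\lambda^2$. With $\tau=jn^{-2\alpha}$, $j\ge1$, and $c_1=1/2-\alpha$, we claim that
\[
n^{2\alpha}\min(1,\tau)^2\le n^{-c_1}\sum_{m\le n}\min(1,jm^{-2\alpha})^3 .
\]
If $\tau\ge n^{-c_1}$, the sum is at least $n\min(1,\tau)^3$, which suffices. Otherwise $j\le n$, the sum is at least $j$, and the left side is $j\tau$. Hence $\lambda^{-2}[f_1]_2^2\le Cn^{-c_1}\cV_n+C\lambda^2$.
\end{proof}

By Lemmas \ref{forget} and \ref{smooth}(2), $\tilde F_n-\tilde F_{n-1}$ differs negligibly from a function of $X_{n-L_n},\dots,X_n$. So the martingale
\[
M_m:=\lim_{N\to\infty}\E[\tilde F_N|\cF_m]
\]
exists, and it differs negligibly from $\E[\tilde F_N|\cF_m]$ when $N\ge m+2L_m$. Take $m_0$ large and set
\[
m_{i+1}:=m_i+3L_{m_i},\qquad I_i:=(m_i,m_{i+1}],\qquad S_i:=M_{m_{i+1}}-M_{m_i}.
\]
Then $S_i$ differs negligibly from $\tilde S_i:=\E[S_i|X_n,\,n\in I_{i-1}\cup I_i]$, and the $\tilde S_i$ are $1$-dependent. After decreasing $c$, Lemma \ref{incr} gives, for every $q$ and large $i$,
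\begin{equation}\label{small}
\|S_i\|_q+\max_{N\in I_i}\|F_N(f)-M_{m_i}\|_q\le m_i^{-c}\cV_{m_i}^{1/2}.
\end{equation}

\subsection{The variance of a block}

\begin{lemma}\label{block}
For large $i$, $\E S_i^2\asymp\sum_{n\in I_i}\Sigma_n^*$.
\end{lemma}

\begin{proof}
Write $m=m_i$, $I=I_i$ and $N=m_{i+2}$. The parameters $\lambda,L,K$ refer to $m$. We have $\Sigma_n^*\sim\Sigma_m^*\ge c\lambda^6$ on $I$, so errors of size $m^{-10}$ can be ignored.

\emph{Step 1: splitting the frequencies.} Multiply the $j$-th Chebyshev coefficient of $f_1$ by $\vartheta(j/K)$, where $0\le\vartheta\le1$ is smooth, equals $1$ on $[0,4]$ and vanishes on $[8,\infty)$. Multiply the resulting function by a fixed even bulk cutoff equal to $1$ near the support of $f_1$. As a function of $k$ it changes negligibly, together with all its derivatives. Call the result $f_1^{\rm lo}$, and put
\[
f^{\rm lo}:=f_0+f_1^{\rm lo},\qquad u:=f_1-f_1^{\rm lo}.
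\]
Up to negligible errors their coefficients are $\vartheta(j/K)\hat f_j$ and $(1-\vartheta(j/K))\hat f_j$, and $\ell(f^{\rm lo})=\ell(f)$. By Lemma \ref{forget}(2) we may mollify $u$ on a scale $m^{-C}$. Then Lemma \ref{var} applies to $u$, and Lemma \ref{smooth} applies to $f^{\rm lo}$.

Let $\Pi:=\sum_{n\in I}P_n$. By Lemma \ref{forget}(3), $\Pi\beta_N(f_1^{\rm lo})$ is negligible. Hence, up to errors that we ignore,
\[
S_i=\sum_{n\in I}D_n+\Pi\sum_{m<n\le N}\xi_n(u),\qquad D_n:=P_nF_N(f^{\rm lo}).
\]
Integrals of $\varphi'$ against uniformly smooth functions are negligible. So \eqref{log} and \eqref{Y2} give
\[
\xi_n(u)=V_nY_n(hr)+V_n^2Y_n(\phi)+{\cal E}_n,\qquad\phi:=-ig^2\varphi'(r+r^2/2),\quad\|{\cal E}_n\|_2\prec\lambda^2[u]_2 .
\]
Write $\phi=\phi^*-R\phi^*$ as in Lemma \ref{mart}. The recursion for $r_n$ and \eqref{Y2} show that $\|Y_{n+1}(\phi^*)-Y_n(R\phi^*)\|_2\prec[u]_2$. Summation by parts then bounds $\sum\E[V_n^2]Y_n(\phi)$ by $\prec[u]_2$ in $L^2$. The martingale $\sum(V_n^2-\E V_n^2)Y_n(\phi)$ and the sum $\sum{\cal E}_n$ obey the same bound. By \eqref{gain} we conclude that
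\begin{equation}\label{S}
S_i=\sum_{n\in I}T_n+o\big(\sqrt{|I|\Sigma_m^*}\big)\ \text{ in }L^2,\qquad T_n:=D_n+V_nY_n(hr).
\end{equation}
The $T_n$ are martingale differences.

\emph{Step 2: the upper bound.} Write $\Sigma_m^*=\Sigma^\le(J)+\Sigma^>(J)$, where $\Sigma^>(J)$ collects the terms with $j>J$. Let $l=1,2,3$ in Cases A, B, C respectively. Lemma \ref{smooth} gives $D_n=P_n{\cal T}_l+o(\lambda^l)$, because the terms of lower degree are negligible. We claim that
\begin{equation}\label{Dn}
\E D_n^2\le C\Sigma^\le(8K).
\end{equation}
This is clear in Case A. For $l=2,3$, orthogonality gives
\[
\|P_n{\cal T}_l\|_2^2\le C\lambda^{2l}\Big(1+\sum_d\langle d\rangle^{l-2}c_l(d)^2+1_{l=3}\Big|\sum_dc_3(d)\Big|^2\Big),
\]
where the last term comes from the monomials $V_nV_{n\pm d}^2$. The contribution of $f_0$ to $c_l(d)$ decays rapidly in $d$. That of $f_1^{\rm lo}$ is
\[
\frac i{2\pi}\int_{-\pi}^\pi\partial_k\big[f_1^{\rm lo}(2\cos k)\big]\Big(\frac i{2\sin k}\Big)^le^{2ikd}\,dk ,
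\]
and the integrand vanishes near the zeros of $\sin k$. Summing over $d\ge0$ replaces $e^{2ikd}$ by $(1-e^{2ik})^{-1}$, so $\sum_dc_3(d)=O(1)$ by integration by parts. Multiplication by a smooth function is bounded on $H^{(l-2)/2}$, so
\[
\sum_d\langle d\rangle^{l-2}c_l(d)^2\le C+C\sum_{j\le8K,\ j\equiv l\ ({\rm mod}\ 2)}j^l\hat f_j^{\,2}.
\]
This proves \eqref{Dn}. Put $\varsigma:=\|S_i\|_2/\sqrt{|I|}$. From \eqref{S}, \eqref{Dn} and Lemma \ref{var}(1) we obtain $\varsigma^2\le C\Sigma_m^*$, and also
\begin{equation}\label{low1}
\varsigma\ge c\,\Sigma^>(8K)^{1/2}-C\,\Sigma^\le(8K)^{1/2}-o\big(\sqrt{\Sigma_m^*}\big).
\end{equation}

\emph{Step 3: the lower bound.} Project $T_n$ orthogonally onto the span of the products of $l$ distinct variables $X_j$, $n-\sqrt K\le j\le n$, one of which is $X_n$. By Lemma \ref{var}(2), the projection of $V_nY_n(hr)$ is $o(\sqrt{\Sigma_m^*})$. The projection of $P_n{\cal T}_l$ has squared norm at least $c\lambda^2\ell(f)^2$ in Case A. For $l=2,3$, by \eqref{diff}, its squared norm is at least
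\[
c\lambda^{2l}\sum_{l-1\le d\le\sqrt K}d^{\,l-2}c_l(d)^2\ge c\lambda^{2l}\sum_{3l-2\le j\le\sqrt K,\ j\equiv l\ ({\rm mod}\ 2)}j^l\hat f_j^{\,2},
\]
up to a negligible error. If the last sum contains a nonzero term, it controls the remaining terms of $\Sigma^\le(\sqrt K)$, whose total is $O(\lambda^{2l})$.

By Assumption (3), there is such a term unless we are in Case B with $\hat f_2\ne0$ and $\hat f_4=\hat f_6=\dots=0$. In that case $X_n^2$ is not constant and $c_2(0)=2\hat f_2+o(1)$, and we project onto $X_n^2-\eta^2$ instead. In all cases
\[
\varsigma\ge c\,\Sigma^\le(\sqrt K)^{1/2}-o\big(\sqrt{\Sigma_m^*}\big).
\]
The left side does not depend on $K$. Take $\epsilon_0=1/200$, use the last bound with $64K^2$ in place of $K$, and add a large multiple of it to \eqref{low1}. This gives $\varsigma^2\ge c\Sigma_m^*$.
\end{proof}

Since $\Sigma_n^*$ is nonincreasing and $L_m=o(m)$, we have $\cV_N\sim\cV_{m_i}$ for $N\in I_i$. The $S_i$ are orthogonal, so Lemma \ref{block} and \eqref{small} give $\Var F_N(f)\asymp\cV_N$.

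For $l=2,3$, the sum $\sum_n\min(1,jn^{-2\alpha})^l$ is comparable to $j^{1/(2\alpha)}$ if $\alpha>1/(2l)$, and is infinite otherwise. Also $\sum_nn^{-2\alpha}=\infty$. Therefore $\cV_N$ is bounded exactly under the conditions of part (1).

\subsection{Proof of (1)}

If $\cV_N$ is bounded, then $M_{m_i}$ is a martingale bounded in $L^2$, so it converges a.s.\ and in $L^2$. By \eqref{small} with $q$ large, $\sum_i\sum_{N\in I_i}\E|F_N(f)-M_{m_i}|^q<\infty$. Hence $F_N(f)$ converges to the same limit, a.s.\ and in $L^2$. \qed

\subsection{Proof of (2)}

Suppose $\cV_N\to\infty$. Split $\E|S_i|^3$ according to whether $|S_i|$ exceeds $m_i^{-c/2}\cV_{m_i}^{1/2}$. Using \eqref{small} with $q$ large and $\cV_m\le Cm$, we get
\[
\E|S_i|^3\le m_i^{-c/2}\cV_{m_i}^{1/2}\,\E S_i^2+Cm_i^{-2}.
\]
Therefore $\sum_{m_i<N}\E|\tilde S_i|^3=o(\cV_N^{3/2})$. By \cite[Theorem 2.6]{CS}, a sum of centered $1$-dependent variables with total variance $1$ is within a universal constant times the sum of the third absolute moments of $N(0,1)$, in Kolmogorov distance. So $\sum_{m_i<N}\tilde S_i$ is asymptotically normal. By \eqref{small} it differs from $F_N(f)$ by $o(\cV_N^{1/2})$ in $L^2$. \qed

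\section{Proof of Theorem 2}

We return to \eqref{S}. Put $l'=2$ in Cases A and B, and $l'=3$ in Case C. For some $\epsilon>0$,
\begin{equation}\label{hyp}
\sum_{n\le N}n^{\epsilon-2l'\alpha}=o(\cV_N).
\end{equation}
In Cases B and C this is the hypothesis, and in Case A it follows from $\cV_N\ge cN^{1-2\alpha}$. In particular $\cV_N\to\infty$. Choose $\epsilon_0$ so small that $K^{24}\le n^\epsilon$, and set $\delta_n^2:=n^{\epsilon-2l'\alpha}$.

Lemma \ref{smooth} gives $D_n=\ell(f)V_n+O(\delta_n)$. By Lemma \ref{var}(2), $\lambda|\E Y_n(hr)|=o(\sqrt{\Sigma_n^*})$. So Lemma \ref{var}(1) yields
\[
\E\big(\ell(f)V_n+V_nY_n(hr)\big)^2=\eta^2\ell(f)^2n^{-2\alpha}+Q_n(u)+o(\Sigma_n^*).
\]
The square root of $Q_n$ is a seminorm, and $Q_n(f-u)\le C\Sigma_n(f-u)\le C\delta_n^2$. Hence
\[
\E T_n^2=\eta^2\ell(f)^2n^{-2\alpha}+Q_n(f)+o(\Sigma_n^*)+O\big(\delta_n\sqrt{\Sigma_n^*}+\delta_n^2\big).
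\]
By \eqref{hyp} and the Cauchy--Schwarz inequality, the errors sum to $o(\cV_N)$. Summing over the blocks and using \eqref{S}, \eqref{small} and $\Var F_N(f)\asymp\cV_N$ completes the proof. \qed

\end{document}
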